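# Convergence and failure of the Karush-Kuhn-Tucker dynamics under non-convex excluded volume constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Karush-Kuhn-Tucker dynamics that Sclocchi and Urbani used to minimize a quadratic cost on the sphere under $\alpha N$ Gaussian perceptron constraints with margin $\sigma<0$. We ask when it finds the ground state, and what it computes when it does not. We multiply the cost by a stiffness $h$, which leaves the optimization problem unchanged. The following holds with high probability over the constraints and for almost every initial condition. In the replica symmetric phase, the dynamics converges to the ground state once $h$ exceeds a constant independent of $N$. In the glassy phase it fails for every $h$, and its time-averaged distance from the allowed region is of order $\sqrt N$. In that phase, for large $h$, the running average of the trajectory returns infinitely often close to the solution of a linear program, which lies strictly inside the sphere. The proofs treat the dynamics as an isokinetic thermostat whose mean friction cannot be negative. An explicit limit cycle shows that, for general patterns, global convergence does need a condition on $h$.

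## I. INTRODUCTION

A common way to minimize a cost under inequality constraints is to attach a force to each constraint and let forces and variables evolve together. The variables descend the Lagrangian, while each force grows as long as its constraint is violated. For convex problems the theory goes back to Arrow, Hurwicz and Uzawa [2], and the multiplicative update of the forces used below is analyzed in [3].

Sclocchi and Urbani [1] applied this Karush-Kuhn-Tucker (KKT) dynamics to a non-convex problem, a quadratic cost on the solution space of the negative perceptron. Their replica computation places a glass transition at $\alpha\Phi(\sigma)=1$, where $\Phi$ is the standard Gaussian distribution function. Below this line they recovered the replica symmetric (RS) equations from a stationary solution of dynamical mean-field theory, and they observed convergence numerically. Above it they saw no convergence, and suggested that the trajectory wanders chaotically over the isostatic landscape.

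In this work we ask whether that line is really the threshold of the algorithm, and what the algorithm computes beyond it. We allow a prefactor $h>0$ in the cost; Ref. [1] has $h=1$. With high probability and for almost every initial condition, we find the following.

- *Below the line*, the dynamics reaches the ground state if $h\ge h_0(\alpha,\sigma)$. For such $h$ it also does so from the initialization of [1], on a time scale independent of $N$. For smaller $h$ we prove that it cannot converge to any other configuration.
- *Above the line*, the dynamics fails for every $h$. It is not confined near the isostatic minima, since its mean distance from the whole allowed region is extensive.
- *Above the line and for large $h$*, the running average of the trajectory comes infinitely often close to the optimum of the problem with the spherical constraint removed.

The results on primal-dual methods that we know do not cover these statements. It is known that Lagrangian dynamics can miss local minima of non-convex problems [4], and local stability under a finite separation of time scales is understood [5]. The global guarantees on manifolds in [6] assume geodesic convexity, which fails here. The guarantees for time averages in [7] assume an oracle that minimizes the Lagrangian. Our static input is standard. A closely related convex relaxation of the negative perceptron was analyzed by Montanari, Zhong and Zhou [8], and the value of the random linear program was computed by Stojnic [9].

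The dynamical proofs borrow two ideas from nonequilibrium statistical mechanics. One is Ruelle's positivity of entropy production [10]; related volume arguments appear in control theory and in games [11]. The other is the exponential rescaling of momenta in isokinetic thermostats [12].

## II. THE MODEL

The problem of [1] is to minimize $H=\frac12\sum_i(X_i-1)^2$ on the sphere $|X|^2=N$ under $M=\lfloor\alpha N\rfloor$ constraints. We set $x=X/\sqrt N$, $v=(1,\dots,1)/\sqrt N$ and $\kappa=-\sigma>0$, and we assume $N\ge2$. Then $H/N=1-v\cdot x$, and the constraints read

$$g_\mu(x)=\xi^\mu\cdot x+\kappa\ge0,\qquad \mu=1,\dots,M,$$

with independent standard Gaussian patterns $\xi^\mu\in\mathbb R^N$. They define a polyhedron $P\subset\mathbb R^N$. The allowed (SAT) region and its convex relaxation are

$$S=P\cap\{|z|=1\},\qquad K=P\cap\{|z|\le1\}.$$

We write w.h.p. for "with probability tending to one as $N\to\infty$".

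### A. The convex relaxation

Let $y$ maximize $v\cdot z$ over $K$, and put $m_*=v\cdot y\in(0,1]$. The origin is strictly feasible, so there are multipliers $\phi^*_\mu\ge0$ and $\lambda_*\ge0$ with

$$v+\sum_\mu\phi^*_\mu\xi^\mu=\lambda_*y,\qquad \phi^*\cdot g(y)=0,\qquad\lambda_*(1-|y|)=0 .$$

It follows that, for every $z\in\mathbb R^N$,

$$\phi^*\cdot g(z)=m_*-v\cdot z-\lambda_*(1-y\cdot z).\tag{1}$$

At $z=0$ this gives $\kappa F_*=m_*-\lambda_*$, where $F_*=\sum_\mu\phi_\mu^*$.

For a standard Gaussian $Z$ define $J(\rho)=\rho^2-\alpha\,\mathbb E(\rho Z-\kappa)_+^2$. Gaussian integration by parts gives

$$J'(\rho)=2\rho\,[1-\alpha\Phi(\sigma/\rho)].\tag{2}$$

**Lemma 1.** *Fix $a>0$. The following hold w.h.p.*

*(a) If $I\subset[0,\infty)$ is compact and $a^2>\max_IJ$, no $z\in P$ has $|z|\in I$ and $v\cdot z\ge a$.*

*(b) If $a^2<J(\rho)$, some $z\in P$ has $|z|\le\rho$ and $v\cdot z\ge a$.*

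*(c) $N|\phi^*|^2\le C_1$, for a constant $C_1(\alpha,\sigma)$.*

*Proof.* Let $\mathcal X=\{z:|z|\in I,\ v\cdot z\ge a\}$, which we may assume nonempty. The quantity

$$W=\min_{z\in\mathcal X}\ \max_{w\ge0,\ |w|\le1}\ -N^{-1/2}\,w\cdot g(z)$$

is nonnegative, and it vanishes exactly when $\mathcal X$ meets $P$. Define $W'$ by replacing $-\sum_\mu w_\mu\xi^\mu\cdot z$ with $|z|\,G\cdot w-|w|\,G'\cdot z$, for independent standard Gaussian vectors $G,G'$. The Gaussian min-max theorem [13] states that $\mathbb P(W<r)\le2\mathbb P(W'\le r)$ for all $r$. If $\mathcal X$ is convex, it also gives $\mathbb P(W>r)\le2\mathbb P(W'\ge r)$.

The inner maximum in $W'$ is at most $N^{-1/2}\big[\,|(|z|G-\kappa)_+|-G'\cdot z\,\big]_+$. It equals this up to $\kappa/\sqrt N$ as soon as some $G_\mu\ge0$. Hence, in probability,

$$W'\to\min_{\rho\in I,\ \rho\ge a}\Big[\sqrt{\rho^2-J(\rho)}-\sqrt{\rho^2-a^2}\Big]_+ .$$

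In case (a) the limit is positive. In case (b) take $I=[0,\rho]$. The bracket is strictly negative at $\rho$, so $W'=0$ w.h.p. Letting $r\downarrow0$ gives $\mathbb P(W>0)\le2\mathbb P(W'>0)\to0$.

For (c) we use restricted isometry [14]. There is $\vartheta(\alpha)>0$ such that w.h.p. any $j=\lceil\vartheta N\rceil$ patterns form a matrix with singular values in $[\sqrt N/2,2\sqrt N]$. Sort $\phi^*$ in decreasing order and cut it into blocks of size $j$. The norms of the blocks after the first sum to at most $F_*/\sqrt j$. Since $|\sum_\mu\phi_\mu^*\xi^\mu|\le2$, the first block has norm at most $4/\sqrt N+4F_*/\sqrt j$. Finally $F_*\le1/\kappa$. ∎

By Eq. (2) there are two regimes.

*The RS phase, $\alpha\Phi(\sigma)<1$.* Here $J$ increases strictly on $[0,R]$ for some $R>1$. Thus $m_*\to m_{\rm RS}=\sqrt{J(1)}$, the value predicted in [1]. With $\delta=[\sqrt{J(R)}-\sqrt{J(1)}]/[4(1+R)]$, there is w.h.p. a point

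$$z\in P,\qquad|z|\le R,\qquad v\cdot z\ge m_*+3(1+R)\delta .\tag{3}$$

Inserting it in Eq. (1) gives $\lambda_*\ge\delta$. Hence $|y|=1$, and Eq. (1) shows that $y$ is the unique ground state.

*The glassy phase, $\alpha\Phi(\sigma)>1$.* Define $\sigma_c<\sigma$ by $\alpha\Phi(\sigma_c)=1$. Now $J$ has its unique maximum at $\rho_*=\sigma/\sigma_c<1$, so

$$|y|\to\rho_*,\qquad m_*\to m_{\rm LP}=\sqrt{J(\rho_*)}=|\sigma|\sqrt{\frac{\alpha\Phi'(\sigma_c)}{|\sigma_c|}-1}.\tag{4}$$

Since $y$ is interior to the ball, it solves the linear program $\max_Pv\cdot z$. Lemma 1(a) with $I=\{1\}$ shows that there is a duality gap: w.h.p.

$$v\cdot z\le m_*-\Delta\quad\text{for all }z\in S,\qquad\Delta=\tfrac12\big[m_{\rm LP}-\sqrt{J(1)_+}\big]>0.\tag{5}$$

### B. The number of contacts

We note in passing that Eq. (5) implies the isostaticity conjectured in [1]: in the glassy phase, w.h.p. every local minimum has exactly $N-1$ contacts. The argument is the familiar one on the sign of the spherical multiplier [15].

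Almost surely, a point $x\in S$ and its contact patterns are linearly independent. Otherwise, for some set of at most $N$ patterns, the least-norm solution of $g_\mu=0$ would have norm exactly one, an event of probability zero. So there are at most $N-1$ contacts, and at a local minimum $v+\sum_\mu\phi_\mu\xi^\mu=\lambda x$ with $\phi\ge0$ supported on the contacts.

If $\lambda\ge0$, then $x$ maximizes $v\cdot z$ on $K$, contrary to Eq. (5). Thus $\lambda<0$. With fewer than $N-1$ contacts there would be points $x'\in S$ arbitrarily near $x$ with the same contacts. For these, $v\cdot(x'-x)=\lambda(x\cdot x'-1)>0$, so $x$ would not be a local minimum.

## III. KARUSH-KUHN-TUCKER DYNAMICS

For the cost $hH$, the equations of [1] are

$$\dot X_i=-\zeta X_i-h(X_i-1)+\frac1{\sqrt N}\sum_\mu\xi_i^\mu f_\mu,\qquad\dot f_\mu=-f_\mu g_\mu ,$$

where $\zeta$ enforces the spherical constraint and $f_\mu(0)>0$. With $\epsilon=1/h$ and $\phi_\mu=f_\mu/(hN)$ they become

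$$\epsilon\dot x=E-\lambda x,\qquad\dot\phi_\mu=-\phi_\mu g_\mu(x),\qquad E=v+\sum_\mu\phi_\mu\xi^\mu,\qquad\lambda=x\cdot E.\tag{6}$$

The gaps are bounded on the sphere, so solutions exist for all times. We use the notation

$$m=v\cdot x,\qquad c=y\cdot x,\qquad F=\sum_\mu\phi_\mu,\qquad s=m_*-\kappa F,\qquad\bar x(t)=\frac1t\int_0^tx\,\mathrm dt',$$

and the relative entropy of the forces, with $0\ln0=0$,

$$D=\sum_\mu\Big[\phi_\mu-\phi^*_\mu+\phi_\mu^*\ln\frac{\phi_\mu^*}{\phi_\mu}\Big]\ge0 .$$

"Almost every initial condition" refers to Lebesgue measure on $(x(0),f(0))$. Distances of order one in $x$ are of order $\sqrt N$ in $X$.

**Theorem 1.** *Let $\alpha\Phi(\sigma)<1$. There are $h_0,C,r>0$, depending only on $\alpha$ and $\sigma$, such that w.h.p. $y$ is the unique ground state and the following hold.*

*(a) For every $h\ge h_0$ and almost every initial condition, $x(t)\to y$.*

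*(b) Let $f_\mu(0)=1$, and let $x(0)$ be uniform and independent of the patterns; here the probability includes $x(0)$. For every $h\ge h_0$, we have $x(t)\to y$ and $\int_0^\infty|x-y|^2\mathrm dt\le C\ln h$.*

*(c) For every $h>0$ and almost every initial condition, if $x(t)$ has a limit then that limit is $y$. Moreover $x(t)\to y$ whenever $c>0$ and $D-\epsilon\ln c<r$ at $t=0$.*

**Theorem 2.** *Let $\alpha\Phi(\sigma)>1$, and let $\Delta$ be as in Eq. (5).*

*(a) W.h.p., for every $h>0$ and almost every initial condition, $x(t)$ has no limit and*

$$\liminf_{T\to\infty}\frac1T\int_0^T\mathrm{dist}(x(t),S)\,\mathrm dt\ \ge\ \frac{\Delta^2e^{-h/\kappa}}{96(1+\kappa/h)}.\tag{7}$$

*(b) For every $\eta>0$ there is $h_1(\alpha,\sigma,\eta)$ such that w.h.p., for every $h\ge h_1$ and almost every initial condition,*

$$\liminf_{t\to\infty}|\bar x(t)-y|\le\eta,\qquad\Big|\limsup_{t\to\infty}v\cdot\bar x(t)-m_{\rm LP}\Big|\le\eta .$$

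The distance to an empty set is taken to be infinite, so Theorem 2 also holds beyond jamming.

A mechanical picture motivates the proofs. The point $q=\int_0^tx\,\mathrm dt'$ obeys

$$\epsilon\ddot q=-\nabla U-\lambda\dot q,\qquad U=-v\cdot q+\sum_\mu\phi_\mu(0)e^{-\xi^\mu\cdot q-\kappa t}.$$

This is a particle held at unit speed by the friction $\lambda$, inside the expanding cage $tP$. The optimal vertex of the cage, when there is one, recedes at speed $\sigma/\sigma_c$. The glassy phase is the region where the particle is fast enough to catch it.

The rest of this section is deterministic and holds for arbitrary patterns. For every vector $z$,

$$z\cdot E=v\cdot z-\kappa F+\phi\cdot g(z).\tag{8}$$

Taking $z=x$ and $z=y$, and using Eq. (1) in $\dot D=\dot F+\phi^*\cdot g(x)$, we obtain

$$\lambda=m-\kappa F-\dot F,\qquad y\cdot E\ge s,\qquad\dot D=s-\lambda-\lambda_*(1-c).\tag{9}$$

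The last identity shows that $D$ can be pumped up when the friction is negative. This is the main difficulty.

### A. The sign of the friction

Let $\Lambda(t)=\int_0^t\lambda\,\mathrm dt'$. By Eq. (9),

$$\Lambda(t)+F(t)\le F(0)+t.\tag{10}$$

We call a trajectory *regular* if $\liminf_{t\to\infty}\Lambda(t)/t\ge0$.

**Lemma 2.** *Almost every trajectory is regular. On a regular trajectory every limit point of $\bar x(t)$ belongs to $K$.*

*Proof.* In the coordinates $(x,\ln\phi)$ the divergence of Eq. (6) is $-(N-1)\lambda/\epsilon$. The variables $\ln\phi_\mu$ move at bounded speed. So a compact set $\mathcal B$ of initial conditions is mapped at time $t$ to a set of volume

$$\int_{\mathcal B}e^{-(N-1)\Lambda(t)/\epsilon}=O\big((1+t)^M\big).$$

Put $t_n=\sqrt n$. By Markov's inequality, the measures of the sets $\{\Lambda(t_n)<-\sqrt{t_n}\}\cap\mathcal B$ are summable. Hence almost every trajectory has $\Lambda(t_n)\ge-\sqrt{t_n}$ for large $n$, and then $F(t_n)=O(t_n)$ by Eq. (10).

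Since $|\dot F|=O(F)$ and $|\lambda|=O(1+F)$, we have $\lambda=O(t_n)$ on $[t_n,t_{n+1}]$. This interval has length $O(1/t_n)$, so $\Lambda$ changes by $O(1)$ on it. This proves regularity.

On a regular trajectory, Eq. (10) gives $F=O(t)$. Because $g_\mu$ is affine,

$$\phi_\mu(t)=\phi_\mu(0)\,e^{-t\,g_\mu(\bar x(t))}.\tag{11}$$

Thus $g_\mu(\bar x(t))\ge-O(\ln t/t)$, while $|\bar x|\le1$. ∎

We next need a direction along which the force always pulls. For $0<\delta\le1$, a *$\delta$-guide* on a time interval is a $C^1$ vector $u(t)$ with $|u|\le1$ and

$$\beta:=u\cdot E+\epsilon\,x\cdot\dot u\ \ge\ \delta .$$

Set $b=u\cdot x$, so that $\epsilon\dot b=\beta-\lambda b$. Once $b$ is positive, it stays positive. We then define $\nu=\beta/b\ge\delta/b$ and $Q=F-\epsilon\ln b\ge F$. The friction cancels in the derivative of $Q$:

$$\dot Q=m-\kappa F-\nu\ \le\ 1-\kappa F-\delta/b\ \le\ 1-\min(\kappa,\delta/\epsilon)\,Q.\tag{12}$$

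Guides are supplied by the running average. Take $z\in P$ with $|z|\le R$, and let $u=(z-\bar x)/(1+R)$. Equation (11) gives $\phi\cdot g(\bar x)\le F(0)/t$, and $|\dot{\bar x}|\le2/t$. Equation (8) then yields

$$(1+R)\beta\ \ge\ v\cdot(z-\bar x)-\frac{F(0)+2\epsilon}{t}.\tag{13}$$

**Lemma 3.** *Fix a regular trajectory and $0<\delta\le1$. For all large $t_0$, any $\delta$-guide on $[t_0,t_1]$ satisfies*

$$b>0,\qquad Q\le Q_1:=1/\kappa+\epsilon\ln(2/\delta)\qquad\text{on }[4t_0/\delta,\ t_1].$$

*Proof.* We may assume $t_1\ge4t_0/\delta$. The function $Y=be^{\Lambda/\epsilon}$ obeys $\epsilon\dot Y\ge\delta e^{\Lambda/\epsilon}\ge\delta|Y|$, so its negative part decays at rate at least $\delta/\epsilon$. At $t'=3t_0/\delta$, Eq. (10) gives $Y(t')\ge-e^{(F(0)-t_0)/\epsilon}$.

By regularity, $Y$ increases by at least $e^{-o(t_0)}$ during $[t',t'+1]$. Hence $Y(t'+1)\ge e^{-o(t_0)}$, and $b$ is positive from then on. Moreover $Q=F+\Lambda-\epsilon\ln Y$ is $O(t_0)$ at time $t'+1$.

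By Eq. (12), $Q$ becomes $O(1)$ after a further time $O(\ln t_0)$. If $Q\ge Q_1$, then $\kappa F\ge1$ or $b\le\delta/2$, and in either case $\dot Q\le-\delta$. So $Q\le Q_1$ from a time $t'+O(\ln t_0)<4t_0/\delta$ onwards. ∎

### B. Dissipation for a stiff cost

The next estimate involves neither $N$ nor the norms of the patterns. This is why the required stiffness does not grow with the dimension.

**Proposition 4.** *Let $L=1+\ln(2/\delta)$ and $h\ge h_*(\delta):=32\kappa L/\delta^2$. Suppose a trajectory has a $\delta$-guide on $[t_0,\infty)$ with $b(t_0)>0$. Then*

$$\frac\delta8\int_{t_0}^\infty(1-c)\,\mathrm dt\ \le\ D(t_0)-\epsilon\ln b(t_0)+4\epsilon L.\tag{14}$$

*Moreover $|y|=1$ and $x(t)\to y$.*

*Proof.* We use two Lyapunov functions. The first works when the total force is large and the second when it is small. They differ by at most $\epsilon L$, and the switches between them are rare.

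Let $\theta=c/b$. Let $\psi$ be the odd Lipschitz function with $\psi'(\theta)=1/\max(1,|\theta|)$ for $|\theta|<2/\delta$ and $\psi'=0$ otherwise. Then $|\psi|\le L$. Define

$$\Psi_0=D-\epsilon\ln b\ge0,\qquad\Psi=\Psi_0-\epsilon\psi(\theta).$$

We have $\epsilon\dot\theta=y\cdot E/b-\theta\nu$. Hence Eq. (9) gives, at almost every time,

$$\dot\Psi_0\le s-\nu,\qquad\dot\Psi\le s\,[1-\psi'(\theta)/b]-\nu\,[1-\theta\psi'(\theta)].\tag{15}$$

*Small total force.* We claim that $s\ge\delta/4$ implies $\dot\Psi\le-\frac\delta4(1-c)$. Recall that $\nu\ge\delta$ and $|c|\le1$.

- If $|\theta|\ge2/\delta$, then $b\le\delta/2$ and $\nu\ge2$. So $\dot\Psi\le s-\nu\le-1$.
- Otherwise put $\varrho=\max(b,|c|)\le1$. Equation (15) reads $\dot\Psi\le-[s(1-\varrho)+\nu(\varrho-c)]/\varrho$, which is at most $-\frac\delta4(1-c)$.

*Large total force.* Suppose $\kappa Q>m_*-\delta/2$. Since $\kappa\epsilon\le\delta/2$,

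$$s=m_*-\kappa Q+\kappa\epsilon\ln\frac1b\ \le\ \frac\delta2\Big(1+\ln\frac1b\Big)\le\frac\delta{2b}\le\frac\nu2 .$$

Therefore $\dot\Psi_0\le-\delta/2$.

*Switching.* Fix $T>t_0$ and consider the components of the open set $\{t\in(t_0,T):\kappa Q>m_*-\delta/2\}$. Call a component *high* if $\kappa Q$ exceeds $m_*-\delta/4$ somewhere on it. Outside the high components we have $s\ge m_*-\kappa Q\ge\delta/4$, so the claim applies there.

Across a high component $I$, the increment of $\Psi$ is at most $-\delta|I|/2+2\epsilon L$. By Eq. (12), $\dot Q\le1$. So a high component that does not start at $t_0$ has length $|I|\ge\delta/(4\kappa)$. For such a component, $h\ge h_*(\delta)$ gives $2\epsilon L\le\delta|I|/4$, and the increment is at most

$$-\frac{\delta|I|}4\le-\frac\delta8\int_I(1-c)\,\mathrm dt .$$

A component starting at $t_0$ obeys the same bound with an extra $2\epsilon L$. Summing all contributions,

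$$\frac\delta8\int_{t_0}^T(1-c)\,\mathrm dt\le\Psi(t_0)-\Psi(T)+2\epsilon L\le\Psi_0(t_0)+4\epsilon L .$$

This proves Eq. (14). Since $c\le|y|$, it forces $|y|=1$. By Eq. (12), $Q$ is bounded, hence so are $F$ and $\dot x$. The function $1-c=|x-y|^2/2$ is then Lipschitz and integrable, so it tends to zero. ∎

### C. Repulsion from suboptimal configurations

The last ingredient holds at every stiffness.

**Proposition 5.** *Let $h,\Delta>0$ and $S_\Delta=\{z\in S:v\cdot z\le m_*-\Delta\}$. Every regular trajectory satisfies Eq. (7) with $S_\Delta$ in place of $S$.*

*Proof.* We may assume that $S_\Delta$ is nonempty, so that $\Delta\le2$. Let $d(t)=\mathrm{dist}(x(t),S_\Delta)$. Suppose that $\int_0^Td\,\mathrm dt\le\eta T$ for arbitrarily large $T$, with $\eta$ smaller than the right side of Eq. (7).

We have $m\le m_*-\Delta+d$ and $\eta\le\Delta^2/96$. Hence $v\cdot\bar x\le m_*-2\Delta/3$ on $[\Delta T/32,T]$. By Eq. (13), $u=(y-\bar x)/2$ is a $(\Delta/4)$-guide there when $T$ is large. Lemma 3 gives

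$$b>0,\qquad e^{F/\epsilon}/b\ \le\ B:=\frac8\Delta e^{h/\kappa}\qquad\text{on }[T/2,T].$$

Consider the locally Lipschitz function $n(t)=\max_{z\in S_\Delta}z\cdot x(t)=1-d^2/2$. At a time where it is differentiable, any maximizer $z$ satisfies $\epsilon\dot n=z\cdot E-\lambda n$. By Eqs. (8) and (9),

$$\epsilon\frac{\mathrm d}{\mathrm dt}\big(ne^{-F/\epsilon}\big)=e^{-F/\epsilon}\big[\phi\cdot g(z)+v\cdot(z-nx)-\kappa F(1-n)\big].$$

Now $|z-nx|\le d$, $1-n\le d$ and $Fe^{-F/\epsilon}\le\epsilon$. Therefore

$$\epsilon\frac{\mathrm d}{\mathrm dt}\big(ne^{-F/\epsilon}\big)\ge e^{-F/\epsilon}\phi\cdot g(z)-(1+\kappa\epsilon)d.\tag{16}$$

Next we show that, almost everywhere on $[T/2,T]$,

$$\epsilon\frac{\mathrm d}{\mathrm dt}\frac{(n-c)_+}{b}\le-\Delta+2d+Be^{-F/\epsilon}\phi\cdot g(z).\tag{17}$$

Where $n>c$, the left side equals $[(z-y)\cdot E-\nu(n-c)]/b$. Equation (8) gives $(z-y)\cdot E\le-\Delta+\phi\cdot g(z)$, and Eq. (17) follows.

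Where $n\le c$, the left side vanishes almost everywhere. There $x\cdot(z-y)\le0$, and since $|y|\le|z|=1$,

$$\tfrac12|z-y|^2\le z\cdot(z-y)\le(z-x)\cdot(z-y)\le d\,|z-y|.$$

So $2d\ge|z-y|\ge\Delta$, and Eq. (17) holds again.

Subtracting $B$ times Eq. (16) from Eq. (17) gives

$$\epsilon\frac{\mathrm d}{\mathrm dt}\Big[\frac{(n-c)_+}b-Bne^{-F/\epsilon}\Big]\le-\Delta+\big[2+B(1+\kappa\epsilon)\big]d .$$

The bracket on the left is at most $3B$ in absolute value. Integrate over $[T/2,T]$, divide by $T$ and let $T\to\infty$. As $B\ge4$, we find $\eta\ge\Delta/[3B(1+\kappa\epsilon)]$. This is four times the right side of Eq. (7), a contradiction. ∎

## IV. THE REPLICA SYMMETRIC PHASE

We now prove Theorem 1, with $z$, $R$ and $\delta$ as in Eq. (3).

### A. Convergence to the ground state

*Part (a).* By Lemma 2, almost every trajectory is regular and has $\limsup v\cdot\bar x\le m_*$. By Eqs. (3) and (13), $u=(z-\bar x)/(1+R)$ is a $\delta$-guide at all large times. Lemma 3 makes $b$ positive, and Proposition 4 gives $x(t)\to y$ for $h\ge h_*(\delta)$.

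*Part (b).* The initialization $f_\mu(0)=1$ has measure zero, so we construct a guide that works from $t=0$. Let $z_0$ maximize $x(0)\cdot z'$ over $z'\in K$. By rotational invariance, $x(0)\cdot z_0\to m_{\rm RS}$ in probability. We choose $z$ as a function of the patterns alone, so $x(0)\cdot z\to0$. The point $z_1=(1-\delta)z+\delta z_0\in P$ then satisfies w.h.p.

$$|z_1|\le R,\qquad v\cdot z_1\ge m_*+2(1+R)\delta,\qquad x(0)\cdot z_1\ge\delta m_{\rm RS}/2 .$$

For $h\ge2$, put $\tau=\kappa^{-1}\ln h$ and $\hat x=(t+\tau)^{-1}\int_0^tx\,\mathrm dt'$. Since $\phi_\mu(0)=\epsilon/N$, we have $N\phi_\mu=e^{-(t+\tau)g_\mu(\hat x)}$. Equation (1) gives $v\cdot\hat x\le m_*-\phi^*\cdot g(\hat x)$. For $u=(z_1-\hat x)/(1+R)$, Eq. (8) therefore yields

$$(1+R)\beta\ge v\cdot z_1-m_*+\frac1{t+\tau}\Big[\sum_\mu(\phi_\mu-\phi^*_\mu)\ln(N\phi_\mu)-2\epsilon\Big].$$

A term of the sum is at least $-1/N$ if $N\phi_\mu\le1$, and at least $-N(\phi^*_\mu)^2$ otherwise. By Lemma 1(c), the bracket is at least $-(\alpha+C_1+2)$. So $u$ is a $\delta$-guide on $[0,\infty)$ once $\tau\ge(\alpha+C_1+2)/\delta$.

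Choose $h_0\ge\max(2,h_*(\delta))$ large enough to ensure this. At $t=0$ we have

$$b(0)\ge\frac{\delta m_{\rm RS}}{2(1+R)},\qquad D(0)\le\alpha+F_*\ln h+N|\phi^*|^2\le\alpha+\tau+C_1 .$$

Proposition 4 gives both assertions. In particular $|\bar x(t)-y|^2\le C\ln h/t$, uniformly in $N$.

*Part (c).* If $x(t)$ converges on a regular trajectory, its limit is also the limit of $\bar x(t)$ and so lies in $S$. Proposition 5 excludes every point of $S$ with $v\cdot x<m_*$. The limit is therefore $y$.

For the second assertion take $r=\delta^2/(2\kappa)$ and $V=D-\epsilon\ln c\ge D$. For $F\ge F_*$, Jensen's inequality gives

$$D\ge F-F_*-F_*\ln(F/F_*)\ge\frac{(F-F_*)^2}{2F}.$$

If $s\le0$, that is $F\ge m_*/\kappa$, this is at least $\lambda_*^2/(2\kappa m_*)\ge r$. Hence $V<r$ implies $s>0$. Equation (9) then gives

$$\dot V\le s(1-1/c)-\lambda_*(1-c)\le-\delta(1-c).$$

So the region $\{c>0,\ V<r\}$ is invariant. In it $F$ is bounded and $1-c$ is integrable, and $x(t)\to y$ as in Proposition 4. ∎

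### B. A limit cycle without a duality gap

Part (a) used the randomness only through Eq. (3). At that level of generality, a condition on $h$ is necessary.

**Proposition 6.** *For every $h>0$ there are patterns and a margin, with $N=3$ and $M=2$, such that $v\cdot z$ is unbounded on $P$ and Eq. (6) has an attracting periodic orbit.*

*Proof.* Let $a,k,\gamma>0$, and choose an orthonormal basis in which $v=(-1,-1,a\gamma)/w$, with $w=\sqrt{2+a^2\gamma^2}$. Put $\ell=a^2h/w$, $\xi^i=\ell e_i$ for $i=1,2$, and $\kappa=\ell k$. Then $P$ contains the ray along $e_3$, on which $v\cdot z$ is unbounded.

Write $w\ell\phi_i=1+ap_i$ and rescale time by $ah/w$. With $p=(p_1,p_2,\gamma)$, Eq. (6) becomes

$$\dot x=p-(x\cdot p)x,\qquad\dot p_i=-(1+ap_i)(x_i+k).$$

Attracting hyperbolic orbits survive small perturbations, so it suffices to treat $\gamma=0$. The equator $x=(\cos\omega,\sin\omega,0)$ is then invariant. Let $p_\parallel$ and $p_\perp=\dot\omega$ be the radial and tangential components of $p$. At $k=0$,

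$$\dot p_\parallel=p_\perp^2-1-a(p_1\cos^2\omega+p_2\sin^2\omega),\qquad\dot p_\perp=-p_\parallel p_\perp+a(p_1-p_2)\sin\omega\cos\omega .$$

At $a=k=0$ there is a periodic orbit $(p_\parallel,p_\perp)=(0,1)$, with Floquet multipliers $e^{\pm2\pi i\sqrt2}$. It continues smoothly to small $(a,k)$, and its multipliers remain a non-real conjugate pair.

Let $\mathcal I=\oint p_\parallel\,\mathrm dt$. By Liouville's formula in the coordinates $(\omega,\ln\phi)$, the product of the pair is $e^{-\mathcal I}$. The multiplier transverse to the equator is also $e^{-\mathcal I}$. So the orbit attracts if $\mathcal I>0$. Each $p_i(x_i+k)=-p_i\dot p_i/(1+ap_i)$ is a total derivative, and therefore

$$\mathcal I=-k\oint(p_1+p_2)\,\mathrm dt .$$

At $k=0$ write $p_\parallel=aA_1(\omega)+O(a^2)$ and $p_\perp=1+aA_2(\omega)+O(a^2)$. The first harmonics of $A_1$ and $A_2$ obey

$$A_1'=2A_2+\tfrac14(\sin\omega-\cos\omega),\qquad A_2'=-A_1-\tfrac14(\sin\omega+\cos\omega).$$

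They are $A_1=-\frac14(\sin\omega+\cos\omega)$ and $A_2=0$. Hence

$$\oint(p_1+p_2)\,\mathrm dt=\int_0^{2\pi}\frac{p_\parallel}{p_\perp}(\cos\omega+\sin\omega)\,\mathrm d\omega=-\frac{\pi a}2+O(a^2).$$

Thus $\mathcal I=k\,[\pi a/2+O(a^2)+O(k)]$. This is positive if we choose first $a$ and then $k$ small. ∎

## V. THE GLASSY PHASE

We finally prove Theorem 2.

*Part (a).* By Eq. (5), w.h.p. $S_\Delta=S$. Lemma 2 and Proposition 5 give Eq. (7). A limit of $x(t)$ would lie in $S$ by Lemma 2, which Eq. (7) forbids.

*Part (b).* The maximum of $J$ at $\rho_*$ is unique. By Lemma 1(a) there is $0<\delta\le\min(1,\eta/3)$ such that w.h.p.

$$z\in K,\quad v\cdot z\ge m_*-2\delta\qquad\Longrightarrow\qquad\big||z|^2-\rho_*^2\big|\le\eta^2/8 .$$

Apply this to such a point $z$, to $y$, and to their midpoint. The parallelogram law gives $|z-y|\le\eta$.

Take $h\ge h_1=h_*(\delta)$ and a regular trajectory. If $\limsup v\cdot\bar x<m_*-2\delta$, Eq. (13) shows that $(y-\bar x)/2$ is a $\delta$-guide at large times. Lemma 3 and Proposition 4 would then give $|y|=1$, contrary to Eq. (4). Together with Lemma 2, this proves

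$$m_*-2\delta\ \le\ \limsup_{t\to\infty}v\cdot\bar x(t)\ \le\ m_* .$$

A limit point of $\bar x(t)$ that attains this upper limit lies in $K$, and so within $\eta$ of $y$. Since $m_*\to m_{\rm LP}$, both assertions follow. ∎

As an illustration, take the values $\alpha=8$, $\sigma=-1$ simulated in [1]. Allowed configurations have $m\le\sqrt{J(1)}+o(1)\approx0.630$. For large $h$, the running average instead returns infinitely often close to a point with $m\approx0.657$ and squared norm $\approx0.756$. At those times the mean energy of the trajectory lies below that of every allowed configuration.

## VI. CONCLUSIONS

For a sufficiently stiff cost, the line $\alpha\Phi(\sigma)=1$ is the exact convergence threshold of the KKT dynamics. No choice of stiffness carries the algorithm beyond it. The obstruction is the duality gap that opens on this line. It makes the spherical multiplier negative at every local minimum, while almost every trajectory has nonnegative mean friction. The same sign forces the minima to be isostatic.

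Three points remain open. First, for Gaussian patterns we have not proved global convergence throughout the RS phase at $h=1$. Proposition 6 shows that a proof would need more than the absence of a duality gap. Second, Theorem 2 covers any absolutely continuous perturbation of the initialization $f_\mu(0)=1$, but not that initialization itself. Third, in the glassy phase we prove recurrence of the running average near the optimum of the linear program, and we do not know whether it converges there.

## References

[1] A. Sclocchi and P. Urbani, *High dimensional optimization under non-convex excluded volume constraints*, arXiv:2106.08581.

[2] K. J. Arrow, L. Hurwicz and H. Uzawa, *Studies in Linear and Non-Linear Programming* (Stanford University Press, 1958).

[3] H.-B. Dürr and C. Ebenbauer, *A smooth vector field for saddle point problems*, Proc. IEEE Conference on Decision and Control (2011).

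[4] J. C. Platt and A. H. Barr, *Constrained differential optimization*, NIPS (1987); J. Ramirez and S. Lacoste-Julien, arXiv:2509.22500.

[5] T. Fiez and L. J. Ratliff, arXiv:2009.14820.

[6] M. Badiei Khuzani and N. Li, arXiv:1703.08167.

[7] A. Cotter, H. Jiang and K. Sridharan, arXiv:1804.06500.

[8] A. Montanari, Y. Zhong and K. Zhou, arXiv:2110.15824.

[9] M. Stojnic, arXiv:2403.03637.

[10] D. Ruelle, J. Stat. Phys. **85**, 1 (1996).

[11] A. Rantzer, Systems Control Lett. **42**, 161 (2001); Y. K. Cheung and G. Piliouras, *Vortices instead of equilibria in MinMax optimization*, COLT (2019).

[12] C. P. Dettmann and G. P. Morriss, Phys. Rev. E **54**, 2495 (1996).

[13] Y. Gordon, Israel J. Math. **50**, 265 (1985); C. Thrampoulidis, S. Oymak and B. Hassibi, *Regularized linear regression: a precise analysis of the estimation error*, COLT (2015), Theorem 3.

[14] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing* (Birkhäuser, 2013), Chapters 6 and 9.

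[15] S. Franz, G. Parisi, P. Urbani and F. Zamponi, Proc. Natl. Acad. Sci. USA **112**, 14539 (2015).
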